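\documentclass[a4paper,11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hmargin=3cm,vmargin=2.5cm]{geometry}
\usepackage{hyperref}

\newcommand{\ls}{\leqslant}
\newcommand{\gs}{\geqslant}
\newcommand{\R}{\mathbb R}
\newcommand{\eps}{\varepsilon}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\udag}{u^\dagger}
\newcommand{\norm}[1]{\left\|#1\right\|}
\newcommand{\inner}[2]{\left\langle#1,#2\right\rangle}
\DeclareMathOperator{\dist}{dist}

\newtheorem{theorem}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\begin{document}
\title{A short proof of level-set convergence for total variation
regularized linear inverse problems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Iglesias, Mercier and Scherzer \cite{IMS} showed that, under a source
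condition, the level-set boundaries of total variation regularized solutions
of a planar linear inverse problem converge in Hausdorff distance. We give a
short proof of their theorem, with the same parameter choices. One
perturbation of the minimizer yields a Sobolev inequality on the symmetric
difference between a level-set and an arbitrary set, and this settles the full
space, Dirichlet and Neumann problems at once. We use no dual problem, no
coarea formula and no structure theory of sets of finite perimeter. The
argument also removes the curvature assumption on the domain in the Dirichlet
case, and gives an explicit bound for the Hausdorff distance.
\end{abstract}

\section{Introduction}
We consider the linear equation
\begin{equation}\label{eq:Auf}
Au=f,
\end{equation}
where $\Omega\subset\R^2$ is open and $A:L^2(\Omega)\to L^2(\Sigma)$ is
bounded. Given noisy data $f+w$ and a parameter $\alpha>0$, a regularized
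solution is a minimizer over $L^2(\Omega)$ of
\begin{equation}\label{eq:F}
\mathcal F_{\alpha,w}(u):=\frac12\norm{Au-f-w}^2+\alpha\,\TV(u).
\end{equation}
The total variation is computed in an open set $X$, which encodes the boundary
condition:
\begin{itemize}
\item In the Dirichlet problem, $X=\R^2$ and $u$ is extended by zero. We allow
any open set $\Omega$; the choice $\Omega=\R^2$ is the full space problem.
\item In the Neumann problem, $X=\Omega$ is a bounded Lipschitz domain.
\end{itemize}

Hausdorff convergence of the level lines as $\alpha$ and $w$ vanish was first
obtained by Chambolle, Duval, Peyr\'e and Poon \cite{CDPP}, for denoising in
$\R^2$. Iglesias, Mercier and Scherzer \cite[Theorem 2]{IMS} extended it to
general $A$ and to both boundary conditions. Their proof starts from Fenchel
duality and the strong convergence of the noiseless dual solutions. The
level-sets are then shown to solve a prescribed curvature problem, are confined
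to a ball by decomposing them into components, and are shown to satisfy inner
and outer density estimates. The last step uses the calculus of reduced
boundaries and has a separate version for each boundary condition. The later
treatments that we know of \cite{IM20,IM21,DDP} also rest on prescribed
curvature problems and density estimates.

Our purpose is to prove the theorem more directly. The main point is
Lemma~\ref{lem:dist}. It says that if $U$ is a level-set of $u$, if
$E\subset\Omega$ is \emph{any} measurable set, and if a subgradient of $\TV$ at
$u$ is not too large on $U\Delta E$, then $\partial U$ lies within distance
$C|U\Delta E|^{1/2}$ of $\partial E$. Taking for $E$ the part of $U$ in a large
ball gives compactness, and taking for $E$ a second level-set gives Hausdorff
convergence. The required control of the subgradients follows from monotonicity.

This route also proves more. For the Dirichlet problem, \cite{IMS} assumes that
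$\Omega$ has a variational curvature bounded below by an $L^2$ function, which
excludes inner corners (see also \cite[Remark 7]{BIM}). The assumption serves
to compare level-sets with sets that leave $\Omega$. Our perturbation never
leaves $\Omega$, so we do not need it.

\paragraph{Structure of the paper.}
Section~\ref{sec:source} derives a bound on the subgradients from the source
condition. In Section~\ref{sec:conv} we state the theorem and deduce it from
Lemma~\ref{lem:dist}, which is proved in Section~\ref{sec:dist}.
Section~\ref{sec:examples} gives two examples and credits the earlier ideas that
enter the proof. The textbook facts that we use are stated in the appendix.

\subsection{Notation and spaces}
Norms and scalar products without subscripts are those of $L^2(\Omega)$ or
$L^2(\Sigma)$, and $|E|$ is the Lebesgue measure of $E$. For
$u\in L^1_{\rm loc}(X)$ we set
\[
\TV(u):=\sup\Big\{\int_X u\operatorname{div}\xi\ \Big|\
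\xi\in C_c^\infty(X;\R^2),\ |\xi|\ls1\Big\}.
\]
For $u,v\in L^2(\Omega)$, we write $v\in\partial\TV(u)$ if $\TV(u)<\infty$ and
\[
\TV(u+g)\gs\TV(u)+\inner{v}{g}\quad\text{for all }g\in L^2(\Omega).
\]

Let $C(\Omega)$ be the Sobolev--Poincar\'e constant in \eqref{eq:poincare}, and
define two constants by
\[
\begin{aligned}
\Theta&:=2\sqrt\pi, & b&:=0 &&\text{(Dirichlet and full space)},\\
\Theta&:=1/C(\Omega), & b&:=\Theta\,|\Omega|^{-1/2} &&\text{(Neumann)}.
\end{aligned}
\]
In both cases the constant function $b$ belongs to $L^2(\Omega)$, and
\begin{equation}\label{eq:sob}
\Theta\norm{g}\ls\TV(g)+\int_\Omega b\,|g|\quad\text{for all }g\in L^2(\Omega).
\end{equation}
In the first case this is \eqref{eq:sobolev}. In the second it follows from
\eqref{eq:poincare}, since the mean $\bar g$ of $g$ satisfies
$\norm{\bar g}\ls|\Omega|^{-1/2}\int_\Omega|g|$.

\section{Subgradients and source condition}\label{sec:source}
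As in \cite{IMS}, we work under the source condition of Burger and Osher
\cite{BO}.

\begin{definition}
We call $(u,p)\in L^2(\Omega)\times L^2(\Sigma)$ a \emph{source pair} if $Au=f$
and $A^*p\in\partial\TV(u)$. The \emph{source condition} holds if a source pair
exists.
\end{definition}

In a source pair, $u$ has minimal total variation among the solutions of
\eqref{eq:Auf}, because $\inner{A^*p}{g}=0$ whenever $Ag=0$.

From now on $\alpha_n\to0^+$, $w_n\in L^2(\Sigma)$, and $u_n$ is any minimizer
of $\mathcal F_{\alpha_n,w_n}$, subject to the following convention.

\begin{remark}\label{rem:means}
In the Neumann problem with $A1=0$, adding a constant to $u_n$ gives another
minimizer. In this case only, we take the means $\bar u_n$ to be bounded. Such a
normalization is implicit in \cite{IMS} and cannot be avoided: by adding large
constants one could make $|\{u_n\gs t\}|\to|\Omega|$ for every $t$.
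\end{remark}

\begin{prop}\label{prop:sub}
Assume the source condition, and let $\norm{A^*}\norm{w_n}\ls\eta\,\alpha_n$ for
some $\eta\gs0$. Then $(u_n)$ is bounded in $L^2(\Omega)$. Along a subsequence,
it converges a.e.\ to a solution $\udag$ of \eqref{eq:Auf} of minimal total
variation, and there are $v_n\in\partial\TV(u_n)$ and
$v^\dagger\in\partial\TV(\udag)$ with
\begin{equation}\label{eq:close}
\limsup_{n\to\infty}\|v_n-v^\dagger\|\ls\eta.
\end{equation}
\end{prop}

\begin{proof}
The sequence $e_n:=w_n/\alpha_n$ is bounded. (If $A=0$, the minimizers do not
depend on $w_n$ and we may take $w_n=0$.) Define $p_n$ by
\begin{equation}\label{eq:pn}
Au_n-f=\alpha_n(e_n-p_n).
\end{equation}
Comparing $u_n$ with $u_n+s(g-u_n)$, using the convexity of $\TV$ and letting
$s\to0^+$, we get
\begin{equation}\label{eq:opt}
\TV(u_n)\ls\TV(g)+\inner{p_n}{Au_n-Ag}\quad\text{for all }g\in L^2(\Omega),
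\end{equation}
that is, $v_n:=A^*p_n\in\partial\TV(u_n)$. If $(u,p)$ is any source pair, the
sum of the subgradient inequalities at $u_n$ and at $u$ is
$\inner{p_n-p}{Au_n-f}\gs0$. By \eqref{eq:pn}, this reads
\begin{equation}\label{eq:mono}
\norm{p_n-p}^2\ls\inner{p_n-p}{e_n-p}.
\end{equation}

Since a source pair exists, $(p_n)$ is bounded. Hence $Au_n\to f$ strongly by
\eqref{eq:pn}, and $\TV(u_n)$ is bounded by \eqref{eq:opt} with $g=0$. In the
Dirichlet case, \eqref{eq:sobolev} then bounds $\norm{u_n}$. In the Neumann case,
\eqref{eq:poincare} bounds $\norm{u_n-\bar u_n}$, so that
$\bar u_nA1=Au_n-A(u_n-\bar u_n)$ is bounded. Thus the means are bounded (by
Remark~\ref{rem:means} if $A1=0$), and so is $\norm{u_n}$.

By Proposition~\ref{prop:compact}, along a subsequence we have
$p_n\rightharpoonup p^\dagger$ weakly, and $u_n\to\udag$ weakly in $L^2(\Omega)$,
in $L^1_{\rm loc}(X)$ and a.e. Then $A\udag=f$, and passing to the lower limit in
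\eqref{eq:opt} shows that $(\udag,p^\dagger)$ is itself a source pair. We may
therefore use \eqref{eq:mono} again, now with $p=p^\dagger$. As
$\langle p_n-p^\dagger,p^\dagger\rangle\to0$, it gives
\[
\|p_n-p^\dagger\|^2\ls\|p_n-p^\dagger\|\norm{e_n}+o(1).
\]
So $\limsup_n\|p_n-p^\dagger\|\ls\sup_n\norm{e_n}$, and \eqref{eq:close} holds
with $v^\dagger:=A^*p^\dagger$.
\end{proof}

\section{Convergence of level-sets}\label{sec:conv}
We first fix the meaning of the objects in the theorem.

\begin{definition}
The \emph{level-set} of $u\in L^2(\Omega)$ at $t\ne0$ is
$\{x\in\Omega\mid u(x)\gs t\}$ if $t>0$, and $\{x\in\Omega\mid u(x)\ls t\}$ if
$t<0$. Those of $u_n$ and $\udag$ are denoted by $U_n^{(t)}$ and
$U_\dagger^{(t)}$.
\end{definition}

\begin{definition}\label{def:boundary}
The \emph{boundary} $\partial E$ of a measurable set $E\subset\Omega$ consists of
the points of $X$ that have no neighborhood on which $1_E$ is a.e.\ constant.
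\end{definition}

This is the support of $D1_E$ in $X$, and it is the topological boundary in $X$
of the standard representative of $E$ \cite[Proposition 12.19]{Mag}. It is the
usual convention for level-sets, which are only defined up to null sets
\cite[Section 2.2]{CDPP}.

\begin{definition}
The \emph{Hausdorff distance} of $S,T\subset\R^2$ is
\[
d_H(S,T):=\max\Big\{\sup_{x\in S}\dist(x,T),\ \sup_{y\in T}\dist(y,S)\Big\},
\]
where $\dist(x,\emptyset)=+\infty$ and an empty supremum is $0$.
\end{definition}

\begin{theorem}\label{th:main}
Assume the source condition and the parameter choice
\begin{equation}\label{eq:param}
\frac{\norm{w_n}\norm{A^*}}{\alpha_n}\ls\eta<\Theta=
\begin{cases}
2\sqrt\pi&\text{for the Dirichlet and full space problems,}\\
1/C(\Omega)&\text{for the Neumann problem.}
\end{cases}
\end{equation}
Then there are a subsequence and a solution $\udag$ of \eqref{eq:Auf} of minimal
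total variation with the following property. For every $t\neq0$ such that
$|\{\udag=t\}|=0$, hence for all but countably many $t$,
\begin{equation}\label{eq:main1}
\lim_{n\to\infty}\big|U_n^{(t)}\Delta U_\dagger^{(t)}\big|=0,
\end{equation}
and for all sufficiently large $n$,
\begin{equation}\label{eq:main2}
d_H\big(\partial U_n^{(t)},\partial U_\dagger^{(t)}\big)
\ls\frac{12}{\Theta-\eta}\,\big|U_n^{(t)}\Delta U_\dagger^{(t)}\big|^{1/2}.
\end{equation}
In particular, $\partial U_n^{(t)}\to\partial U_\dagger^{(t)}$ in Hausdorff
distance.
\end{theorem}

\begin{remark}
This contains \cite[Theorem 2]{IMS}, where the source condition is a standing
assumption. The two thresholds in \eqref{eq:param} are the ones used there.
\end{remark}

\subsection{Proof of Theorem \ref{th:main}}
Both assertions come from the next lemma, whose proof is given in
Section~\ref{sec:dist}.

\begin{lemma}\label{lem:dist}
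Let $v\in\partial\TV(u)$, let $U$ be the level-set of $u$ at some $t\ne0$, and
let $E\subset\Omega$ be measurable. Suppose that for some $\delta>0$
\begin{equation}\label{eq:small}
\big\||v|+b\big\|_{L^2(U\Delta E)}\ls\Theta-\delta.
\end{equation}
Then
\[
\dist(x,\partial E)\ls\frac4\delta\,|U\Delta E|^{1/2}
\quad\text{for every }x\in\partial U.
\]
\end{lemma}

Take the subsequence of Proposition~\ref{prop:sub} and put
$\delta:=(\Theta-\eta)/3$. After discarding finitely many terms,
$\|v_n-v^\dagger\|\ls\eta+\delta$. Call a measurable set $F\subset\Omega$
\emph{small} if $\||v^\dagger|+b\|_{L^2(F)}\ls\delta$. Since
$\eta+2\delta=\Theta-\delta$, the triangle inequality shows that
\eqref{eq:small} holds for $v^\dagger$ and for every $v_n$ as soon as
$U\Delta E$ is small. We fix $t$ as in the theorem and drop it from the notation.

\begin{proof}[Proof of \eqref{eq:main1}]
Since $u_n\to\udag$ a.e.\ and $|\{\udag=t\}|=0$, we have
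$1_{U_n}\to1_{U_\dagger}$ a.e. By dominated convergence, it is enough to find a
ball that contains every $U_n$ up to a null set. This is trivial if $\Omega$ is
bounded, so we may assume $X=\R^2$.

By Chebyshev's inequality, $|U_n|\ls M:=t^{-2}\sup_k\norm{u_k}^2$. Choose $R$
such that $\Omega\setminus B(0,R)$ is small, and apply Lemma~\ref{lem:dist} with
$U=U_n$ and $E=U_n\cap B(0,R)$. As $\partial E\subset\overline{B(0,R)}$, every
$x\in\partial U_n$ satisfies $|x|\ls R':=R+4\sqrt M/\delta$. So $1_{U_n}$ is
a.e.\ constant on the connected set $\{|x|>R'\}$, and the constant is $0$ because
$|U_n|<\infty$.
\end{proof}

\begin{proof}[Proof of \eqref{eq:main2}]
By \eqref{eq:main1}, the set $U_n\Delta U_\dagger$ is small for large $n$. Apply
Lemma~\ref{lem:dist} with $(U,E)=(U_n,U_\dagger)$ and with
$(U,E)=(U_\dagger,U_n)$.
\end{proof}

\section{The distance estimate: proof of Lemma \ref{lem:dist}}\label{sec:dist}
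We begin by showing that, away from $\partial E$, the set $U\Delta E$ carries a
Sobolev inequality of its own.

\begin{lemma}\label{lem:sob}
Under the assumptions of Lemma~\ref{lem:dist}, let $\varphi:\R^2\to[0,1]$ be
Lipschitz, with compact support disjoint from $\partial E$. Then
\begin{equation}\label{eq:key}
\delta\norm{\varphi}_{L^2(U\Delta E)}\ls2\int_{U\Delta E}|\nabla\varphi|.
\end{equation}
\end{lemma}

\begin{proof}
Replacing $(u,v,t)$ by $(-u,-v,-t)$ if necessary, we assume $t>0$. Let
$\tau:\R\to[0,1]$ be smooth and nondecreasing, with $\tau(0)=0$ and $\tau(t)=1$.
Fix $\eps>0$ such that $\eps\tau'\ls1$. We shall compare $u$ with $u-\eps g$,
where
\[
g:=G(u),\qquad G(z):=\varphi\,\big(\tau(z)-1_E\big).
\]
Outside $\Omega$ both $\tau(u)$ and $1_E$ vanish, and $|g|\ls\varphi$. Hence $g$
is an admissible perturbation in $L^2(\Omega)$, for either boundary condition.

Each point of $X$ has a neighborhood on which $\varphi$ vanishes or $1_E$ is
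a.e.\ constant. So for $z\in C^\infty(X)$ we have $G(z)\in W^{1,1}_{\rm loc}(X)$
and
\[
\nabla G(z)=\varphi\,\tau'(z)\nabla z+\big(\tau(z)-1_E\big)\nabla\varphi.
\]
Because $0\ls\eps\varphi\,\tau'(z)\ls1$, it follows that
\[
\big|\nabla\big(z-\eps G(z)\big)\big|+\eps|\nabla G(z)|
\ls|\nabla z|+2\eps\,|\tau(z)-1_E|\,|\nabla\varphi|.
\]
We integrate over $X$ and let $z$ run through the approximations of $u$ given by
Proposition~\ref{prop:approx}. Then $G(z)\to g$ in $L^1(X)$. Lower
semicontinuity on the left and dominated convergence in the last term give
\[
\TV(u-\eps g)+\eps\TV(g)\ls\TV(u)+2\eps\int_X|\tau(u)-1_E|\,|\nabla\varphi|.
\]
Now $\TV(u-\eps g)\gs\TV(u)-\eps\inner vg$, since $v\in\partial\TV(u)$. We cancel
$\TV(u)$, divide by $\eps$, and bound $\TV(g)$ from below by \eqref{eq:sob}:
\[
\Theta\norm g\ls\int_\Omega(|v|+b)\,|g|+2\int_X|\tau(u)-1_E|\,|\nabla\varphi|.
\]
Finally, let $\tau$ tend pointwise to $1_{[t,\infty)}$, so that
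$|\tau(u)-1_E|\to1_{U\Delta E}$. By dominated convergence,
\[
\Theta\norm{\varphi}_{L^2(U\Delta E)}
\ls\int_{U\Delta E}(|v|+b)\,\varphi+2\int_{U\Delta E}|\nabla\varphi|.
\]
By the Cauchy--Schwarz inequality and \eqref{eq:small}, the first integral is at
most $(\Theta-\delta)\norm{\varphi}_{L^2(U\Delta E)}$. This proves
\eqref{eq:key}.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:dist}]
Let $x\in\partial U$ and $0<r<\dist(x,\partial E)$, and set
$m(s):=|(U\Delta E)\cap B(x,s)|$. Near $x$ the function $1_E$ is a.e.\ constant
and $1_U$ is not, so $m(s)>0$ for all $s>0$. For $0<s<s+h<r$, the choice
$\varphi(y)=\min\{1,(s+h-|y-x|)_+/h\}$ in \eqref{eq:key} gives
\[
\delta\sqrt{m(s)}\ls2\,\frac{m(s+h)-m(s)}{h}.
\]
As $m$ is positive and nondecreasing, letting $h\to0$ shows that
$(\sqrt m)'\gs\delta/4$ a.e.\ in $(0,r)$. Therefore
\[
\frac{\delta r}4\ls\int_0^r(\sqrt m)'\ls\sqrt{m(r)}\ls|U\Delta E|^{1/2},
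\]
and we conclude by letting $r$ increase to $\dist(x,\partial E)$.
\end{proof}

\begin{remark}
In the Neumann problem, Definition~\ref{def:boundary} gives the boundary relative
to $\Omega$. Theorem~\ref{th:main} also holds if boundaries are taken in $\R^2$.
Indeed, this can only enlarge $\partial E$, so Lemma~\ref{lem:sob} remains true,
and the other proofs are unchanged.
\end{remark}

\section{Examples and discussion}\label{sec:examples}
Nothing in this section is needed for the proof of Theorem~\ref{th:main}.

\subsection{Denoising of piecewise constant data}
Let $A=\mathrm{Id}$, assume \eqref{eq:param}, and suppose that $f$ takes finitely
many values and $\partial\TV(f)\ne\emptyset$. The theorem applies to every
subsequence, always with $\udag=f$, so its conclusions hold for the whole
sequence. If $t\ne0$ has distance $\gamma>0$ from the values of $f$, then
$|u_n-f|\gs\gamma$ on $U_n^{(t)}\Delta U_\dagger^{(t)}$. For large $n$,
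\eqref{eq:main2} and \eqref{eq:pn} give the linear rate
\[
d_H\big(\partial U_n^{(t)},\partial U_\dagger^{(t)}\big)
\ls\frac{12\norm{u_n-f}}{\gamma\,(\Theta-\eta)}=O(\alpha_n).
\]
With Dirichlet conditions this holds in every open set, for instance in an
L-shaped domain.

\subsection{The parameter choice in the full space}
The familiar example of a disc shows that $2\sqrt\pi$ cannot be replaced by a
larger number. Let $\Omega=\R^2$, $A=\mathrm{Id}$, $f=0$, and put
$u_n=1_{B(0,r_n)}$ and $v_n=2u_n/r_n$ with $r_n=\alpha_n^2$. Since
$\norm{v_n}=2\sqrt\pi$ and $\inner{v_n}{u_n}=\TV(u_n)$, inequality
\eqref{eq:sobolev} gives $v_n\in\partial\TV(u_n)$. So $u_n$ minimizes
$\mathcal F_{\alpha_n,w_n}$ for $w_n=u_n+\alpha_nv_n$, and
$\norm{w_n}/\alpha_n\to2\sqrt\pi$. For $0<t<1$, however, $\partial U_n^{(t)}$ is
a circle while $\partial U_\dagger^{(t)}$ is empty.

\subsection{Relation to earlier arguments}
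The plan of upgrading convergence in measure to Hausdorff convergence, and of
absorbing the subgradient into an isoperimetric or Sobolev constant, comes from
\cite{CDPP,IMS}. The last step of Section~\ref{sec:dist} integrates the same
differential inequality as the classical proof of density estimates
\cite[Theorem 21.11]{Mag}. It is also an instance of the known principle that a
Sobolev inequality forces a lower volume bound \cite{HKT}. Where density
estimates are available, a bound of the form \eqref{eq:main2} is implicit in
\cite[Section 2]{IM21}.

Proposition~\ref{prop:sub} adapts to noisy data the standard monotonicity
argument for Yosida approximations \cite[Chapter II]{Bre}. The same pairing is
used for error estimates in \cite{BRH}, and weak limits of scaled residuals are
used for compact operators in \cite[Proposition 5]{IM22}. Testing with a cutoff
times a function of $u$ goes back to De Giorgi \cite{DG}. Splitting the total
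variation of $u$ by smooth approximation is a common device, found for example
in \cite{OP}.

What we have not found elsewhere is the use, for this problem, of the
perturbation $\varphi\,(\tau(u)-1_E)$ with an arbitrary set $E$. Through
Lemma~\ref{lem:dist}, it replaces the prescribed curvature problem, the
decomposition into components, the inner and outer density estimates, the passage
from these to Hausdorff convergence, and the obstacle argument at
$\partial\Omega$, that is, \cite[Lemmas 3 and 5--9]{IMS}.

\appendix
\setcounter{equation}{0}
\renewcommand{\theequation}{A-\arabic{equation}}
\section{Auxiliary results}
Here $X$ is $\R^2$ or a bounded Lipschitz domain.

\begin{prop}[{Semicontinuity and compactness, \cite[Remark 3.5, Theorem 3.23]{AFP}}]
\label{prop:compact}
The functional $\TV$ is lower semicontinuous on $L^1_{\rm loc}(X)$. A sequence
that is bounded in $L^2(X)$ and has bounded total variation has a subsequence
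that converges weakly in $L^2(X)$, in $L^1_{\rm loc}(X)$ and a.e.
\end{prop}

\begin{prop}[Smooth approximation]\label{prop:approx}
If $u\in L^2(X)$ and $\TV(u)<\infty$, there are $z_k\in C^\infty(X)$ such that
$z_k\to u$ in $L^1_{\rm loc}(X)$ and a.e., and $\int_X|\nabla z_k|\to\TV(u)$.
\end{prop}
For bounded $X$ this is \cite[Theorem 3.9]{AFP}. For $X=\R^2$ one takes
mollifications of $u$.

\begin{prop}[{Sobolev inequalities, \cite{FF}, \cite[Theorem 3.47, Remark 3.50]{AFP}}]
If $X=\R^2$, then
\begin{equation}\label{eq:sobolev}
2\sqrt\pi\,\norm g_{L^2(\R^2)}\ls\TV(g)\quad\text{for all }g\in L^2(\R^2).
\end{equation}
If $X=\Omega$ is a bounded Lipschitz domain, there is a constant $C(\Omega)$ such
that, with $\bar g:=|\Omega|^{-1}\int_\Omega g$,
\begin{equation}\label{eq:poincare}
\norm{g-\bar g}_{L^2(\Omega)}\ls C(\Omega)\,\TV(g)
\quad\text{for all }g\in L^2(\Omega).
\end{equation}
\end{prop}

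\end{document}
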